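# A Channel Coding Theorem for Every Finite-Dimensional Normed Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** The largest number of $\epsilon$-balls that can be centered in a signal set with overlap $\delta$ is determined up to a factor $e^{o(n)}$, for every norm on $\mathbb R^n$, every bounded signal set, and every fixed $\delta\in(0,1)$. The overlap of a ball is the fraction of its volume covered by the others. The logarithm of this number is shown to equal the largest mutual information across a single use of the uniform-noise channel, up to $O(n^{2/3}\log^{1/3}n)$, with a constant that depends only on $\delta$. At any fixed rate gap below this threshold the overlap can be made exponentially small, and at any fixed gap above it the decodable fraction is exponentially small, uniformly over all norms and signal sets. The result for fixed $\delta$ extends to convex noise sets that vary with the codeword, provided they have equal volumes and comparable covariances. Examples show that convexity cannot be dropped and that the remainder can be of order $\sqrt n$.

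## I. Introduction

This paper shows that the channel coding theorem, usually derived from the independence of many noise samples [1], also follows from the convexity of a single noise set.

In Kolmogorov's model [2], a signal is a point of a normed space and the noise is any perturbation of norm at most $\epsilon$. A code is a packing of $\epsilon$-balls. This is a zero-error model, of the kind for which Nair [3] developed a non-stochastic mutual information. To obtain a counterpart of Shannon's capacity, Lim and Franceschetti [4] allowed a fraction $\delta$ of the volume of the balls to be decoded incorrectly. For bandlimited signals in the Euclidean norm, they placed the resulting $(\epsilon,\delta)$-capacity between $\log\sqrt{\mathrm{SNR}}$ and $\log(1+\sqrt{\mathrm{SNR}})$ per degree of freedom.

Rangi and Franceschetti [5] observed that this capacity lacked a characterization by mutual information. They gave one for a stricter variant, which limits the overlap of each pair of balls. Their functional counts the members of a largest family of nearly disjoint sets, so evaluating it is still a packing problem. They also noted that a noise ball generally does not factor over coordinates, and that measures of information based on ratios of volumes, such as that of [6], had no coding theorem.

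The missing factorization is the main obstacle. Without it, capacity is governed by the whole distribution of the information density and can be far from its mean [7]. Comparing volumes determines the $(\epsilon,\delta)$-capacity only up to $O(n)$, which leaves the rate per dimension undetermined. Concentration methods do much better for memoryless or Gaussian noise [8]–[12], where remainders of order $\sqrt n$ are available. Bobkov and Madiman [13] proved an equipartition property for all log-concave distributions. Their theorem applies to the noise ball. It does not apply to the channel output, which is an arbitrary mixture of balls. We prove the equipartition property needed for these mixtures. To our knowledge, no $o(n)$ remainder was previously known for general norms.

Section II summarizes the results and Section III defines the model. Section IV reduces the coding theorem to a stability property of mutual information. Section V proves this property for all norms, and Section VI treats more general convex channels. Examples, applications and conclusions follow in Sections VII–IX. The lemmas are proved in the Appendix.

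## II. Contributions

Fix a norm on $\mathbb R^n$ and a bounded signal set. Let $C_\epsilon^\delta$ be the $(\epsilon,\delta)$-capacity, and let $I_\epsilon$ be the largest mutual information between a signal and its sum with noise uniform on the $\epsilon$-ball. Put

$$\ell_\delta=\log\frac{8}{\delta(1-\delta)}.$$

Our main result is that there is a universal constant $K$ such that, whenever $\ell_\delta\le n$,

$$|C_\epsilon^\delta-I_\epsilon|\le K\min\Big\{n^{24/25}\ell_\delta^{1/25},\ (n\ell_\delta)^{2/3}(\log n)^{1/3}\Big\}.\tag{1}$$

Thus packing with overlap reduces to maximizing a concave function. The rate per dimension is asymptotically the same for all $\delta$ between $e^{-o(n)}$ and $1-e^{-o(n)}$. The same bound holds for the logarithm of the least volume, measured in balls, of a set that contains a fraction $1-\delta$ of every ball. This gives a coding theorem in which no probability appears.

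The first bound in (1) rests on the following geometric fact. A log-concave distribution that nearly fills a convex body, on the exponential scale, is locally a translate of the uniform distribution. We prove it with Knothe's coupling [14], applied first to a Gaussian observation of the point and then to the point itself. Transport proofs of Brunn–Minkowski stability in high dimension appear in [15], and decompositions by Gaussian observations in [16], [17]. Our reduction to stability is a change-of-measure argument, as in [18]. The second bound in (1) uses a Lipschitz logarithmic density, as in [10], [11], together with the recent proof of the Kannan–Lovász–Simonovits (KLS) conjecture [19]. The first bound does not use that proof.

We do not determine the optimal remainder, and (1) is informative only when $I_\epsilon$ is large compared with its right side. For the pairwise criterion of [5] we obtain only the upper bound.

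## III. Uncertain Channels

Throughout, $n\ge2$, logarithms are natural, and $K,c>0$ are universal constants that may change between occurrences. We write $m$ for Lebesgue measure, $|u|$ for the Euclidean norm, and $B_2$ for its unit ball. The least number of translates of $L$ that cover $A$ is $\operatorname{cov}(A,L)$. The symbols $\mathcal L$, $h$ and $D$ denote law, differential entropy and relative entropy. We use the variational inequality

$$\mathbb E_\nu\,\phi\le D(\nu\|\pi)+\log\mathbb E_\pi\, e^{\phi}.\tag{2}$$

**Definition 1.** *Channel.* A channel assigns to each element $x$ of a nonempty set $\mathscr X$ a compact set $N(x)\subset\mathbb R^n$. These sets have a common volume $v>0$ and a bounded union. In the *$\epsilon$-perturbation channel*, $\mathscr X\subset\mathbb R^n$ is bounded and $N(x)=x+B$, where $B=\{u:\|u\|\le\epsilon\}$ for some norm. In this case we replace the subscript $N$ below by $\epsilon$.

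**Definition 2.** *Capacities.* Let $0<\delta<1$. A codebook is a finite nonempty set $\mathcal X\subseteq\mathscr X$. It is *$\delta$-distinguishable* if

$$m\Big(N(x)\cap\bigcup_{x'\in\mathcal X\setminus\{x\}}N(x')\Big)\le\delta v\quad\text{for every }x\in\mathcal X,$$

and *$\delta$-decodable* if

$$m\Big(\bigcup_{x\in\mathcal X}N(x)\Big)\ge(1-\delta)|\mathcal X|v.$$

The suprema of $\log|\mathcal X|$ over these two classes are $C_N^\delta$ and $\tilde C_N^\delta$, respectively.

The first condition guarantees, for every codeword, that a fraction $1-\delta$ of its outputs identify it with certainty. The second asks only that some decoder be correct on a fraction $1-\delta$ on average. Hence $C_N^\delta\le\tilde C_N^\delta$.

The capacity of [4], defined by the average error of minimum-distance decoding, lies between these two. Indeed, its error regions are contained in the overlaps, and its regions of correct decoding are disjoint. In our normalization the pairwise criterion of [5] reads $m(N(x)\cap N(x'))\le\delta v/|\mathcal X|$, which implies $\delta$-distinguishability.

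**Definition 3.** *$\delta$-Hartley information.* We let

$$H_N^\delta=\inf\Big\{\log\frac{m(T)}{v}:\ T\text{ measurable},\ m(N(x)\setminus T)\le\delta v\text{ for all }x\in\mathscr X\Big\}.$$

This compares the range of the output with its conditional range, after discarding a fraction $\delta$ of each conditional range.

## IV. Mutual Information

### A. Stability

Let $\mu$ be a finitely supported probability on $\mathscr X$. Let $\llbracket X|y\rrbracket$ be the set of points $x$ in its support with $y\in N(x)$. Define

$$\imath(y)=-\log\mu(\llbracket X|y\rrbracket),\qquad \bar\imath(x)=\frac1v\int_{N(x)}\imath(y)\,dy .$$

Let $p_x$ be the uniform density on $N(x)$, and let $(X,Y)$ have law $P=\mu(x)p_x(y)$. The density of $Y$ is $q=q_\mu=e^{-\imath}/v$, so $\bar\imath(x)=D(p_x\|q)$. The function $\imath$ is bounded on $\{q>0\}$.

**Definition 4.** *Largest mutual information.* We let $I(\mu)=\sum_x\mu(x)\bar\imath(x)=I(X;Y)$ and $I_N=\sup_\mu I(\mu)$.

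The supremum is finite, since $I(\mu)=h(Y)-\log v$ and $Y$ lies in a fixed bounded set.

**Definition 5.** *Modulus of stability.* For $\ell>0$, we let

$$\omega_N(\ell)=\sup\big|\mathbb E[\imath(Y')-\bar\imath(X')]\big|.$$

The supremum is over all $\mu$ and all pairs $(X',Y')$ whose law $P'$ satisfies $D(P'\|P)\le\ell$. Here $\imath$, $\bar\imath$ and $P$ are those of $\mu$.

**Theorem 1.** *For every channel and every $\delta\in(0,1)$, each of $C_N^\delta$, $\tilde C_N^\delta$ and $H_N^\delta$ differs from $I_N$ by at most $\omega_N(\ell_\delta)+2\ell_\delta$.*

*Proof.* Write $\ell=\ell_\delta$ and $\omega=\omega_N(\ell)$. Conditioning on an event $\mathcal A$ gives a law at divergence $\log(1/P(\mathcal A))$ from $P$. Therefore

$$P(\mathcal A)\ge e^{-\ell}\quad\Longrightarrow\quad\big|\mathbb E[\imath(Y)-\bar\imath(X)\mid\mathcal A]\big|\le\omega.\tag{3}$$

First, we prove the upper bounds. Suppose that the union $\mathcal Y$ of the noise sets of a codebook $\mathcal X$ has volume at least $e^{-\ell}|\mathcal X|v$. Partition $\mathcal Y$ into measurable sets $D_x\subseteq N(x)$. Let $\mu$ be uniform on $\mathcal X$ and let $\mathcal A=\{Y\in D_X\}$. Then $P(\mathcal A)\ge e^{-\ell}$, and given $\mathcal A$ the output is uniform on $\mathcal Y$. With $\mu'=\mathcal L(X|\mathcal A)$, we have

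$$\begin{aligned}
\log\frac{m(\mathcal Y)}{v}&\overset{(a)}\le\mathbb E[\imath(Y)\mid\mathcal A]
\overset{(b)}\le\sum_x\mu'(x)D(p_x\|q_\mu)+\omega\\
&=I(\mu')+D(q_{\mu'}\|q_\mu)+\omega\overset{(c)}\le I_N+\ell+\omega,
\end{aligned}\tag{4}$$

where (a) is Jensen's inequality, (b) follows from (3), and (c) follows from data processing. Since $1-\delta\ge e^{-\ell}$, this gives $\tilde C_N^\delta\le I_N+\omega+2\ell$.

Now select codewords one at a time, for as long as some noise set adds more than $\delta v$ to the volume of the union. The procedure stops because the union is bounded. The final union is admissible in Definition 3 and has volume at least $\delta|\mathcal X|v$. By (4), $H_N^\delta\le I_N+\omega+\ell$.

Second, we prove the lower bounds. Fix a finite subset of $\mathscr X$, and let $\mu$ maximize $I(\mu)$ on it. The cells cut out by its noise sets form a finite output alphabet. The optimality conditions [20, Theorem 4.5.1] then give $\bar\imath(x)=I(\mu)$ on the support of $\mu$. Put $a=I(\mu)-\omega$. If $T$ is admissible in Definition 3, then $P(Y\in T)\ge1-\delta$. By (3) and Jensen's inequality,

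$$a\le\mathbb E[\imath(Y)\mid Y\in T]\le\log\mathbb E[e^{\imath(Y)}\mid Y\in T]\le\log\frac{m(T)}{(1-\delta)v}.$$

Hence $H_N^\delta\ge a-\ell$.

By (3) we also have $P(\imath(Y)<a)<e^{-\ell}\le\delta/4$. Draw $M=\lceil\delta e^a/4\rceil$ codewords independently from $\mu$. Each covers a given point $y$ with probability $e^{-\imath(y)}$. The expected fraction of one noise set covered by the others is therefore at most

$$P(\imath(Y)<a)+(M-1)e^{-a}\le\delta/2.$$

For some realization, at least $M/2$ of the codewords have covered fraction at most $\delta$. They are distinct, because a repeated codeword has covered fraction one. Thus $C_N^\delta\ge a-\log(8/\delta)\ge a-\ell$. Taking the supremum over finite subsets of $\mathscr X$ completes the proof. ∎

### B. Comparison of outputs

The function $\imath$ is discontinuous. For $\lambda>0$, the cost of replacing it by a $\lambda$-Lipschitz function is measured by

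$$b(\lambda)=\sup_{x\in\mathscr X}\log\Big(\frac1v\int_{\mathbb R^n}e^{-\lambda\operatorname{dist}(y,N(x))}dy\Big),$$

where the distance is Euclidean.

**Lemma 1.** *Let $Y_a,Y_b$ be random vectors with values in $\{q>0\}$. Let $S$ be a random variable with $\mathbb E\,D(\mathcal L(Y_a|S)\|q)\le k$, and let $z(S)$ be any vector determined by $S$. Then*

$$\mathbb E\,\imath(Y_a)\le\mathbb E\,\imath(Y_b)+k+b(\lambda)+\lambda\,\mathbb E|Y_b-Y_a-z(S)|.$$

The size of the shift $z(S)$ does not appear in this bound. Only the information carried by $S$ does. The next lemma uses convexity to control $b$.

**Lemma 2.** *Suppose that every $N(x)$ is convex and contains a translate of a convex body $L_x$. Let $g$ be a function such that, for all $x$ and all $r>0$,*

$$\inf_{\sigma>0}\big\{\log\operatorname{cov}(rB_2,\sigma L_x)+\sigma n\big\}\le g(r).$$

*Then $b(\lambda)\le\log2+\sup_{r>0}\{g(r)-\lambda r/2\}$.*

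## V. $(\epsilon,\delta)$-Capacity

We now consider the $\epsilon$-perturbation channel and let $p$ be the uniform density on $B$. We need two classical results.

Pisier's theorem [21, Chapter 7] provides, for every symmetric convex body $B$, a centered ellipsoid $\mathcal E$ such that

$$\operatorname{cov}(B,\rho\mathcal E)\le e^{Kn/\rho},\qquad\operatorname{cov}(\mathcal E,\rho B)\le e^{Kn/\rho}\tag{5}$$

for all $\rho\ge1$. The bounds extend to all $\rho>0$, because $\operatorname{cov}(L,\rho L)\le(1+2/\rho)^n$ for every symmetric convex body $L$. An invertible linear map of the channel does not change $\omega_\epsilon$, so we assume $\mathcal E=\sqrt nB_2$.

The transportation inequality for uniformly log-concave measures [22] states the following. Suppose that $\pi$ has density proportional to $e^{-|u-\theta|^2/(2s^2)}$ on a convex body and vanishes elsewhere. Then every law $\nu$ has a coupling $(U',U)$ with $\pi$ such that

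$$\mathbb E|U'-U|^2\le2s^2D(\nu\|\pi).\tag{6}$$

In what follows, $Z$, $Z_0$ and $Z_1$ are standard Gaussian vectors.

**Lemma 3.** *In the above position of $B$, we have $b(\lambda)\le\log2+Kn^{3/2}/\lambda$. Moreover, if $U$ takes values in $B$ and is independent of $Z$, then $I(U;U+sZ)\le Kns^{-2/3}$ for all $s\ge1$.*

The next lemma is the geometric fact announced in Section II.

**Lemma 4.** *Let $\nu$ be a log-concave density supported in $B$, and let $t>0$. There are random vectors $U_0,Z_0,U_1,Z_1$ on one probability space with the following properties, where $\Theta_j=U_j+tZ_j$.*

1. *$U_0\sim p$ and $U_1\sim\nu$, and $Z_j$ is independent of $U_j$ for each $j$.*
2. *Each of $\Theta_0,\Theta_1$ is a function of the other.*
3. *$\mathbb E|(U_1-U_0)-(\Theta_1-\Theta_0)|^2\le4t^2D(\nu\|p)$.*

Thus, once a noisy observation of either point is known, the two points differ approximately by a known translation.

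**Theorem 2.** *For every norm on $\mathbb R^n$, every $\epsilon>0$, every bounded signal set, and $1\le\ell\le n$, we have*

$$\omega_\epsilon(\ell)\le Kn^{24/25}\ell^{1/25}.$$

*Consequently, if $\ell_\delta\le n$, each of $C_\epsilon^\delta$, $\tilde C_\epsilon^\delta$ and $H_\epsilon^\delta$ differs from $I_\epsilon$ by at most $Kn^{24/25}\ell_\delta^{1/25}$.*

*Proof.* Fix $\mu$ and $(X',Y')$ as in Definition 5, and put $U'=Y'-X'$. Let $\mu'$ be the law of $X'$, and let $\nu_x$ be the law of $U'$ given $X'=x$. Then

$$D(\mu'\|\mu)+\mathbb E\,D(\nu_{X'}\|p)\le\ell.\tag{7}$$

We choose

$$\tau=(\ell/n)^{1/25},\qquad s=\tau^{-21/2},\qquad t=\tau^{-3/2},\qquad\lambda=\sqrt n/\tau.$$

Since $\tau n\ge\ell\ge1$, Lemma 3 gives $b(\lambda)\le K\tau n$.

The proof has three steps. First, we replace $U'$ by a noise that depends on the codeword only through a very noisy observation. Second, we couple this noise to uniform noise by Lemma 4. Finally, we compare the three outputs by Lemma 1.

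*Step 1.* Let $\Theta=U'+sZ$, with $Z$ independent of $(X',U')$. For $\theta\in\mathbb R^n$, define the probability density

$$p_\theta(u)=p(u)e^{\phi(\theta,u)},\qquad\phi(\theta,u)=\alpha(\theta)-\frac{|u-\theta|^2}{2s^2},$$

where $\alpha(\theta)$ is the normalizing constant. This is the posterior of a point with prior $p$, given the observation $\theta$. The chain rule and (7) give

$$\mathbb E\,D\big(\mathcal L(U'|X',\Theta)\,\big\|\,p_\Theta\big)\le\mathbb E\,D(\nu_{X'}\|p)\le\ell.$$

Apply (6) conditionally on $(X',\Theta)$. We obtain $U_1$ with $\mathcal L(U_1|X',\Theta)=p_\Theta$ and

$$\mathbb E|U_1-U'|^2\le2s^2\ell=2\tau^4n.\tag{8}$$

Next, we bound $k=\mathbb E\,D(p_\Theta\|p)=\mathbb E\,\phi(\Theta,U_1)$. We have

$$\mathbb E\,\phi(\Theta,U')\overset{(a)}\le\mathbb E\,D(\mathcal L(U'|\Theta)\|p)=I(U';\Theta)+D(\mathcal L(U')\|p)\overset{(b)}\le K\tau^7n+\ell,$$

where (a) follows from (2), and (b) follows from Lemma 3, (7) and the convexity of relative entropy. The inequality $|w|^2-|w'|^2\le2\langle w,w-w'\rangle$, Cauchy–Schwarz and (8) give

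$$\mathbb E[\phi(\Theta,U_1)-\phi(\Theta,U')]\le s^{-2}\,\mathbb E\langle U'-\Theta,\,U'-U_1\rangle\le\sqrt{2n\ell}.$$

Since $\ell=\tau^{25}n$ and $\tau\le1$, it follows that

$$k\le K\tau^7n.\tag{9}$$

*Step 2.* On a new probability space, draw $(X',\Theta)$ with the same law as before. Given this pair, draw $(U_0,\Theta_0,U_1,\Theta_1)$ from the coupling of Lemma 4 with $\nu=p_\Theta$. This coupling depends on $\Theta$ alone, and the law of $(X',U_1)$ is the same as in Step 1. Put

$$Y_j=X'+U_j,\qquad S=(\Theta,\Theta_0,\Theta_1),\qquad z(S)=\Theta_1-\Theta_0.$$

The vector $U_0$ is uniform on $B$ and independent of $X'$, so $\mathbb E\,\imath(Y_0)=\mathbb E\,\bar\imath(X')$. Lemma 4 and (9) give

$$\mathbb E|Y_1-Y_0-z(S)|^2\le4t^2k\le K\tau^4n.\tag{10}$$

Given $\Theta$, the codeword is independent of the coupling, and $\Theta_0,\Theta_1$ determine each other. Hence, for both $j=0$ and $j=1$,

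$$\mathcal L(X',U_j|S)=\mathcal L(X'|\Theta)\otimes\mathcal L(U_j|\Theta,\Theta_j).$$

Addition maps $\mu\otimes p$ to $q$. Therefore

$$\begin{aligned}
\mathbb E\,D(\mathcal L(Y_j|S)\|q)
&\overset{(a)}\le\mathbb E\,D(\mathcal L(X'|\Theta)\|\mu)+\mathbb E\,D(\mathcal L(U_j|\Theta,\Theta_j)\|p)\\
&\overset{(b)}\le I(X';\Theta)+D(\mu'\|\mu)+I(U_j;\Theta_j|\Theta)+k\\
&\overset{(c)}\le K\tau n,
\end{aligned}\tag{11}$$

where (a) is data processing, (b) holds because $\mathcal L(U_j|\Theta)$ is $p$ or $p_\Theta$, and (c) follows from $I(X';\Theta)\le I(U';\Theta)$, Lemma 3 at scales $s$ and $t$, (7) and (9).

*Step 3.* Apply Lemma 1 to $Y_0,Y_1$ in both orders, with shifts $\pm z(S)$. By (10) and (11),

$$|\mathbb E\,\imath(Y_1)-\mathbb E\,\imath(Y_0)|\le K\tau n+b(\lambda)+K\lambda\tau^2\sqrt n\le K\tau n.$$

We also have $D(\mathcal L(Y')\|q)\le\ell$ by data processing, and $D(\mathcal L(Y_1)\|q)\le K\tau n$ by (11) and convexity. Apply Lemma 1 in both orders to the coupling of Step 1, with constant $S$ and no shift. By (8),

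$$|\mathbb E\,\imath(Y')-\mathbb E\,\imath(Y_1)|\le K\tau n.$$

Adding the two bounds gives $\omega_\epsilon(\ell)\le K\tau n$. The last assertion follows from Theorem 1. ∎

We have not tried to optimize the exponent $1/25$. Any positive exponent gives a remainder $o(n)$ throughout the range $\ell_\delta=o(n)$.

## VI. $(N,\delta)$-Capacity of Convex Channels

For fixed $\delta$, we can reduce the remainder and also let the shape of the noise depend on the codeword.

**Definition 6.** *$\kappa$-convex channel.* For $\kappa\ge1$, a channel is $\kappa$-convex if every $N(x)$ is convex and the covariance matrix of $p_x$ has all its eigenvalues in $[1,\kappa^2]$.

Every $\epsilon$-perturbation channel becomes $1$-convex after a linear change of coordinates.

We use three results. Below, $\|\cdot\|_L$ is the gauge of $L$, and a convex body is isotropic if its uniform law has mean zero and identity covariance.

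- The KLS theorem of Bizeul, Klartag and Lehec, which builds on work of Song and Zhang, gives the following [19, Theorem 1.1 and (2)]. If $U$ is uniform on an isotropic convex body and $f$ is $1$-Lipschitz, then
$$\mathbb E\,e^{c|f(U)-\mathbb Ef(U)|}\le2.\tag{12}$$
- The mean-norm estimate of Bizeul and Klartag [23, Theorem 1.5], combined with [19], gives for every isotropic convex body $L$
$$\mathbb E\|Z\|_L\le K\sqrt{\log n}.\tag{13}$$
- The dual Sudakov inequality [24] gives, for every symmetric convex body $L$ and all $r,\sigma>0$,
$$\log\operatorname{cov}(rB_2,\sigma L)\le K\big(r\,\mathbb E\|Z\|_L/\sigma\big)^2.\tag{14}$$

**Theorem 3.** *For every $\kappa$-convex channel and $1\le\ell\le n$, we have*

$$\omega_N(\ell)\le K(\kappa n\ell)^{2/3}(\log n)^{1/3}.$$

*Consequently, if $\ell_\delta\le n$, each of $C_N^\delta$, $\tilde C_N^\delta$ and $H_N^\delta$ differs from $I_N$ by at most $K(\kappa n\ell_\delta)^{2/3}(\log n)^{1/3}$.*

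*Proof.* First, we bound $b$. Translate $N(x)$ so that its barycenter is zero, and write the result as $A=\Sigma^{1/2}L$, with $L$ isotropic. The Gaussian vector $\Sigma^{-1/2}Z$ has covariance at most the identity. By Jensen's inequality and (13),

$$\mathbb E\|Z\|_A=\mathbb E\|\Sigma^{-1/2}Z\|_L\le\mathbb E\|Z\|_L\le K\sqrt{\log n}.$$

The symmetric body $L_x=A\cap(-A)$ satisfies the same bound with $2K$ in place of $K$. By (14), after optimizing over $\sigma$, Lemma 2 applies with $g(r)=K(nr\sqrt{\log n})^{2/3}$. It gives

$$b(\lambda)\le\log2+Kn^2\lambda^{-2}\log n.$$

Second, fix $\mu$ and $(X',Y')$ as in Definition 5, and let $\nu_x=\mathcal L(Y'|X'=x)$. After a linear change of variables, (12) holds for $p_x$ with $c/\kappa$ in place of $c$. By (2), every $1$-Lipschitz $f$ then satisfies

$$\mathbb E_{\nu_x}f-\mathbb E_{p_x}f\le K\kappa\big(D(\nu_x\|p_x)+1\big).$$

By Kantorovich–Rubinstein duality, there is a vector $Y_0$ with $\mathcal L(Y_0|X')=p_{X'}$ and $\mathbb E|Y'-Y_0|\le K\kappa\ell$. By data processing, both $Y'$ and $Y_0$ have divergence at most $\ell$ from $q$. Lemma 1, applied in both orders with no shift, gives

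$$|\mathbb E\,\imath(Y')-\mathbb E\,\bar\imath(X')|\le\ell+\log2+Kn^2\lambda^{-2}\log n+K\lambda\kappa\ell.$$

Choosing $\lambda^3=n^2\log n/(\kappa\ell)$ proves the first assertion, and Theorem 1 gives the second. ∎

Theorem 2 and the case $\kappa=1$ of Theorem 3 prove (1). If Klartag's earlier bound [25] is used in place of [19], then (12) and (13) each lose a factor $\sqrt{\log n}$, and Theorem 3 holds with $\log n$ in place of $(\log n)^{1/3}$.

## VII. Examples

**Example 1.** *Euclidean norm.* Let $\mathscr X=B_2$ and $B=\epsilon B_2$. We have $\mathbb E|Y|^2\le1+\epsilon^2$ and $\log m(B_2)=\frac n2\log(2\pi e/n)-O(\log n)$. The Gaussian bound on $h(Y)$ gives

$$I_\epsilon\le\tfrac n2\log(1+\epsilon^{-2})+O(\log n).$$

For $X$ uniform on $B_2$, the entropy power inequality gives $I(X;Y)\ge\frac n2\log(1+\epsilon^{-2})$. By lower semicontinuity of mutual information, finitely supported inputs approach this bound. For fixed $\delta$, the capacity per dimension therefore tends to $\log\sqrt{1+\mathrm{SNR}}$, where $\mathrm{SNR}=\epsilon^{-2}$. This is Shannon's value, and it lies strictly between the bounds of [4].

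**Example 2.** *The remainder can be of order $\sqrt n$.* Let $\mathscr X=\{0,1\}^n$ and $B=[-1,1]^n$. Each coordinate is erased on half of its range and revealed on the other half, so $I_\epsilon=\frac n2\log2$. For a pattern of $j$ revealed coordinates, $M$ codewords cover at most $\min\{M,2^j\}$ unit cells. Hence their union $\mathcal Y$ satisfies

$$\frac{m(\mathcal Y)}{Mv}\le\mathbb E\min\{1,2^J/M\},\tag{15}$$

where $J$ is binomial with parameters $(n,1/2)$. By the central limit theorem, $\tilde C_\epsilon^{1/4}\le I_\epsilon-c\sqrt n$ for large $n$.

**Example 3.** *Convexity cannot be dropped.* Let $n=2d$, $\mathscr X=[-1,1]^d\times\{0\}$, and $N(x)=x+(R_1\cup R_2)$, where

$$R_1=[-1,1]^d\times[-\tfrac14,\tfrac14]^d,\qquad R_2=[-\tfrac14,\tfrac14]^d\times[-1,1]^d.$$

The noise set is the unit ball of a quasi-norm within a factor $4$ of the supremum norm. Each $R_i$ has volume one, and $7/4\le v\le2$.

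Since $m(\mathscr X+R_1)=2^d$, any $M$ noise sets have a union of volume at most $2^d+M$. Thus $\tilde C_N^{1/4}\le d\log2+\log4$. On the other hand, the translates of $R_2$ by $\{0,\pm\frac12,\pm1\}^d\times\{0\}$ have disjoint interiors, so $\tilde C_N^{1/2}\ge d\log5$. The rate per dimension depends on $\delta$.

**Example 4.** *The range of $\kappa$ is nearly optimal.* For fixed $\delta$, Theorem 3 gives a remainder $o(n)$ when $\kappa=o(\sqrt{n/\log n})$. For $x\in\{0,1\}^{n-1}$, let

$$N(x)=\{(\sqrt n\,a,\ ax+u):a\in[0,1],\ u\in[0,1]^{n-1}\}.$$

This is the image of $[0,\sqrt n]\times[0,1]^{n-1}$ under a shear with singular values in $[1/2,2]$. After a common dilation, the channel is $4\sqrt n$-convex.

Given $a$, each bit is revealed on a fraction $a$ of its range. Uniform weights give $I_N\ge\frac{n-1}2\log2$. Inequality (15) holds with $J$ binomial with parameters $(n-1,a)$ and $a$ uniform on $[0,1]$. Hence $\tilde C_N^{1/4}\le(\frac14+o(1))n\log2$, and the remainder is of order $n$.

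## VIII. Applications

### A. Error exponents

**Corollary 1.** *For every $\gamma\in(0,1]$ there is $n_0(\gamma)$ such that every $\epsilon$-perturbation channel in dimension $n\ge n_0(\gamma)$ satisfies*

$$C_\epsilon^{\delta}\ge I_\epsilon-\gamma n\quad\text{and}\quad\tilde C_\epsilon^{1-\delta}\le I_\epsilon+\gamma n,\qquad\text{where }\delta=e^{-c\gamma^{25}n}.$$

*Proof.* For large $n$ we have $\ell_\delta=\ell_{1-\delta}\le2c\gamma^{25}n$. Apply Theorem 2, with $c$ small enough. ∎

The error exponent and the strong converse exponent are therefore bounded below in terms of the rate gap alone.

### B. Thinning an arrangement of balls

Ahlswede and Dueck [8] showed that a bad code for a discrete memoryless channel contains a good code of nearly the same rate. The same holds for balls of any norm.

**Corollary 2.** *Let $B\subset\mathbb R^n$ be a symmetric convex body and let $\ell_\delta\le n$. Suppose that $M$ distinct translates of $B$ have a union of volume at least $\delta M\,m(B)$. Then one can select at least $M\exp(-Kn^{24/25}\ell_\delta^{1/25})$ of them so that each has at most a fraction $\delta$ of its volume covered by the other selected ones.*

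*Proof.* Let $\mathscr X$ be the set of centers. Then $\tilde C_\epsilon^{1-\delta}=\log M$. By Theorem 2, both this number and $C_\epsilon^\delta$ are within $Kn^{24/25}\ell_\delta^{1/25}$ of $I_\epsilon$. ∎

### C. Noise with unknown statistics

Suppose that sending $x$ produces an output with an unknown law $W_x$, of which we know only that

$$W_x(E)\le e^k\,\frac{m(E\cap(x+B))}{v}+\eta\quad\text{for all measurable }E.\tag{16}$$

Decode a $\delta$-distinguishable codebook by selecting the unique ball that contains the output. By (16), every codeword has error probability at most $e^k\delta+\eta$. Conversely, let $\log|\mathcal X|>\tilde C_\epsilon^{1-\delta}$. Summing (16) over the decoding regions shows that every decoder has average success probability at most $e^k\delta+\eta$.

If $k=o(n)$ and $\eta\to0$, take $\delta=e^{-k-\sqrt n}$. Theorem 2 then shows that the threshold between reliable and impossible communication is $I_\epsilon+o(n)$. One codebook achieves it for all laws satisfying (16).

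This covers additive noise $U$ with any even log-concave density $f$. By [13], $|\log f(U)+h(U)|\le a\sqrt n$ except with probability $2e^{-ca}$. Let $B$ be the closure of $\{f\ge e^{-h(U)-a\sqrt n}\}$. This is a symmetric convex body of volume at most $e^{h(U)+a\sqrt n}$, so (16) holds with $k=2a\sqrt n$ and $\eta=2e^{-ca}$. Taking $a=\log n$, we conclude that every sequence of such channels with bounded signal sets has the strong converse property. No stationarity or ergodicity is required.

## IX. Conclusion

In every $n$-dimensional normed space, and for every fixed $\delta\in(0,1)$, three quantities agree up to $o(n)$: the capacity with volume overlap $\delta$, the $\delta$-Hartley information, and Shannon's largest mutual information. This gives the capacity of [4] a coding theorem for noise that does not factor over coordinates, together with uniform error exponents.

For fixed $\delta$, the worst-case remainder is at most of order $n^{2/3}\log^{1/3}n$, and Example 2 shows that order $\sqrt n$ can occur. Its true order remains open.

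## References

[1] C. E. Shannon, "A mathematical theory of communication," *Bell Syst. Tech. J.*, vol. 27, 1948.

[2] A. N. Kolmogorov and V. M. Tikhomirov, "ε-entropy and ε-capacity of sets in function spaces," *Uspekhi Mat. Nauk*, vol. 14, 1959.

[3] G. N. Nair, "A nonstochastic information theory for communication and state estimation," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[4] T. J. Lim and M. Franceschetti, "Information without rolling dice," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

[5] A. Rangi and M. Franceschetti, "Non-stochastic information theory," arXiv:1904.11632.

[6] H. Shingin and Y. Ohta, "Disturbance rejection with information constraints: Performance limitations of a scalar system for bounded and Gaussian disturbances," *Automatica*, vol. 48, 2012.

[7] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, 1994.

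[8] R. Ahlswede and G. Dueck, "Every bad code has a good subcode: A local converse to the coding theorem," *Z. Wahrsch. Verw. Gebiete*, vol. 34, 1976.

[9] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, 1986.

[10] Y. Polyanskiy and S. Verdú, "Empirical distribution of good channel codes with nonvanishing error probability," *IEEE Trans. Inf. Theory*, vol. 60, 2014.

[11] Y. Polyanskiy and Y. Wu, "Wasserstein continuity of entropy and outer bounds for interference channels," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[12] J. Liu, R. van Handel, and S. Verdú, "Second-order converses via reverse hypercontractivity," arXiv:1812.10129.

[13] S. Bobkov and M. Madiman, "Concentration of the information in data with log-concave distributions," *Ann. Probab.*, vol. 39, 2011.

[14] H. Knothe, "Contributions to the theory of convex bodies," *Michigan Math. J.*, vol. 4, 1957.

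[15] R. Eldan and B. Klartag, "Dimensionality and the stability of the Brunn–Minkowski inequality," arXiv:1110.6584.

[16] R. Eldan, "Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation," *Probab. Theory Related Fields*, vol. 176, 2020.

[17] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Inf. Theory*, vol. 68, 2022.

[18] H. Tyagi and S. Watanabe, "Strong converse using change of measure arguments," *IEEE Trans. Inf. Theory*, vol. 66, 2020.

[19] P. Bizeul, B. Klartag, and J. Lehec, "Presenting a proof of the Kannan–Lovász–Simonovits conjecture," arXiv:2610.05474.

[20] R. G. Gallager, *Information Theory and Reliable Communication*. Wiley, 1968.

[21] G. Pisier, *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge Univ. Press, 1989.

[22] S. Bobkov and M. Ledoux, "From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities," *Geom. Funct. Anal.*, vol. 10, 2000.

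[23] P. Bizeul and B. Klartag, "Distances between non-symmetric convex bodies: Optimal bounds up to polylog," arXiv:2510.20511.

[24] A. Pajor and N. Tomczak-Jaegermann, "Subspaces of small codimension of finite-dimensional Banach spaces," *Proc. Amer. Math. Soc.*, vol. 97, 1986.

[25] B. Klartag, "Logarithmic bounds for isoperimetry and slices of convex sets," *Ars Inveniendi Analytica*, 2023.

## Appendix

### A. Proof of Lemma 1

Define

$$\jmath(y)=-\log\sum_x\mu(x)e^{-\lambda\operatorname{dist}(y,N(x))}.$$

This function is $\lambda$-Lipschitz, and it satisfies $\jmath\le\imath$ and $\int e^{-\jmath}\le ve^{b(\lambda)}$. Since $qe^{\imath}=1/v$ on $\{q>0\}$, every fixed vector $z$ satisfies

$$\int_{\{q>0\}}q(y)\,e^{\imath(y)-\jmath(y+z)}dy\le\frac1v\int e^{-\jmath(y+z)}dy\le e^{b(\lambda)}.$$

Applying (2) conditionally on $S$, we obtain

$$\mathbb E[\imath(Y_a)\mid S]\le\mathbb E[\jmath(Y_a+z(S))\mid S]+D(\mathcal L(Y_a|S)\|q)+b(\lambda).$$

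We also have $\jmath(Y_a+z(S))\le\imath(Y_b)+\lambda|Y_b-Y_a-z(S)|$. Taking expectations proves the lemma. ∎

### B. Proof of Lemma 2

By convexity, $N(x)+\sigma L_x$ lies in a translate of $(1+\sigma)N(x)$. Covering $rB_2$ by translates of $\sigma L_x$ gives

$$m(N(x)+rB_2)\le\operatorname{cov}(rB_2,\sigma L_x)\,e^{\sigma n}v.$$

Hence $m(N(x)+rB_2)\le e^{g(r)}v$. It follows that

$$\int e^{-\lambda\operatorname{dist}(y,N(x))}dy=\int_0^\infty\lambda e^{-\lambda r}\,m(N(x)+rB_2)\,dr\le2v\,\sup_{r>0}e^{g(r)-\lambda r/2}.\qquad∎$$

### C. Proof of Lemma 3

By (5), $\log\operatorname{cov}(rB_2,\sigma B)\le Kr\sqrt n/\sigma$. Taking $\sigma=r^{1/2}n^{-1/4}$, we see that Lemma 2 applies with $L_x=B$ and $g(r)=Kr^{1/2}n^{3/4}$. This gives the bound on $b$.

For the second assertion, use (5) to cover $B$ by at most $e^{Kn/\rho}$ Euclidean balls of radius $\rho\sqrt n$. Let $J$ be the index of the first ball that contains $U$. The capacity formula for the Gaussian channel, applied conditionally on $J$, gives

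$$I(U;U+sZ)\le H(J)+I(U;U+sZ\mid J)\le\frac{Kn}{\rho}+\frac{n\rho^2}{2s^2}.$$

Take $\rho=s^{2/3}$. ∎

### D. Proof of Lemma 4

Let $\nu_0=p$ and $\nu_1=\nu$, and let $\gamma_t$ be the density of $tZ$. For $j=0,1$, consider the log-concave density

$$(\theta,u)\mapsto\nu_j(u)\gamma_t(\theta-u)$$

on $\mathbb R^{2n}$. Order the coordinates so that those of $\theta$ come first.

Let $\xi$ be uniform on $(0,1)^{2n}$. Generate a point $(\Theta_j,U_j)=T_j(\xi)$ with this density by successive conditional quantiles, using the same $\xi$ for both values of $j$. Put $Z_j=(\Theta_j-U_j)/t$. Property 1 holds by construction.

The coordinate $T_{j,i}$ depends only on $\xi_1,\dots,\xi_i$. Each one-dimensional conditional density is log-concave, so it is positive and continuous in the interior of its support. Thus $T_{j,i}$ is continuously differentiable in $\xi_i$, with positive derivative equal to the reciprocal of that density. In particular, $\Theta_j$ and $(\xi_1,\dots,\xi_n)$ determine each other. This proves Property 2.

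The chain rule for entropy gives

$$h(T_j(\xi))=\sum_{i=1}^{2n}\mathbb E\log\partial_iT_{j,i}(\xi).$$

All terms are integrable, because the marginals are log-concave. The map $\bar T=(T_0+T_1)/2$ is also triangular with positive diagonal derivatives, so the same formula holds for it. By concavity of the logarithm,

$$h(\bar T(\xi))\ge\frac{h(T_0(\xi))+h(T_1(\xi))}{2}=\log v-\frac12D(\nu\|p)+h(Z)+n\log t.\tag{17}$$

On the other hand, $\bar T(\xi)=(\bar U+t\bar Z,\bar U)$, where $\bar U=(U_0+U_1)/2$ and $\bar Z=(Z_0+Z_1)/2$. Therefore

$$\begin{aligned}
h(\bar T(\xi))&\le h(\bar U)+h(\bar Z)+n\log t\\
&\overset{(a)}\le\log v+\frac n2\log(2\pi)+\frac12\mathbb E|\bar Z|^2+n\log t\\
&\overset{(b)}=\log v+h(Z)-\frac18\mathbb E|Z_1-Z_0|^2+n\log t,
\end{aligned}$$

where (a) uses $\bar U\in B$, which holds by convexity, and the nonnegativity of the divergence of $\bar Z$ from $Z$, while (b) is the parallelogram identity.

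Comparing with (17) gives $\mathbb E|Z_1-Z_0|^2\le4D(\nu\|p)$. Since $(U_1-U_0)-(\Theta_1-\Theta_0)=-t(Z_1-Z_0)$, Property 3 follows. ∎
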